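# A short proof of criticality at the SAT-UNSAT (jamming) threshold of the non-convex perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz, Parisi, Sevelev, Urbani and Zamponi argued that, for every negative margin, the SAT-UNSAT threshold of the spherical perceptron has full replica symmetry breaking, is isostatic, and is described by a universal scaling solution with $\gamma=1/(2+\theta)$. We give a short proof that starts, as they do, from the replica variational formula. Two variations of the order parameter show that it has infinitely many steps and that the threshold is isostatic. Elementary comparison arguments show that the scaling equations have exactly one solution, which obeys the scaling relation. Of the scaling ansatz we then keep only the power law of the Parisi function, and we deduce its exponent and those of the gaps and forces. No step uses numerical computation.

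## I. Introduction

At the satisfiability threshold of a continuous constraint satisfaction problem, the set of solutions shrinks to zero volume. For spheres this is the jamming transition. There the number of contacts equals the number of degrees of freedom (isostaticity), and small gaps and forces have distributions $h^{-\gamma}$ and $f^{\theta}$. The exponents were computed in infinite dimension in [1], where the relation $\gamma=1/(2+\theta)$, predicted from mechanical stability in [2], was observed numerically.

The perceptron [3] with negative margin was proposed in [4] as the simplest model of this behavior. The main result of Franz, Parisi, Sevelev, Urbani and Zamponi [5] is that its whole non-convex jamming line has full replica symmetry breaking (fullRSB) and is critical in the same way. They locate the fullRSB phase by computing instability lines, insert a scaling ansatz with three regimes, and solve the resulting equations numerically. They obtain the scaling relation by matching with a second scaling solution in the UNSAT phase.

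Two later works are closest to this one. Parisi and Zamponi [6] derived the scaling relation from the scaling equations. They assume that a solution exists, and select its branch by applying a Fisher–KPP comparison to the Parisi flow and passing to an assumed scaling limit. A preprint of OpenAI [7] treats the margin $-1$, where it goes well beyond [5] and the present paper: it starts from the microscopic model and needs no ansatz. Its selection of the exponent is computer-assisted.

The aim here is a short proof of the result of [5], in the setting of [5] and for all negative margins. Three arguments do most of the work.

- Two trial order parameters replace the study of the phase diagram.
- A maximum principle for the scaling function itself replaces the branch selection of [6].
- Monotonicity of an eigenvalue gives existence and uniqueness of the exponents without numerics.

Other ingredients are borrowed. Control and martingale forms of Parisi functionals appear in [8–11] and, for this problem, in [7]. The test function of Sec. IV C is that of [6]. The spectral equation (16), and the two scales used in Sec. V C, also appear in [7].

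Sec. II defines the problem and states the theorem. Its three parts are proved in Secs. III, IV and V.

## II. The model and the equations at jamming

### A. The threshold

One seeks $\vec X\in\mathbb R^N$ with $|\vec X|^2=N$ and $\vec X\cdot\vec\xi^{\,\mu}/\sqrt N>\sigma$ for $\alpha N$ independent standard Gaussian patterns $\vec\xi^{\,\mu}$. Throughout, $\sigma<0$.

A *profile* is a positive, concave, nonincreasing function $\lambda$ on $[0,1)$ whose *weight* $w=1/\lambda$ is integrable. The nondecreasing function $y=-\lambda'$ is the rescaled Parisi function, and $\lambda(1)$ denotes the limit at $1$. A *step profile* is one for which $y$ takes finitely many values and $\lambda(1)>0$. For a step profile, let $f(q,h)$ solve

$$\partial_q f=-\tfrac12\left(f''+y\,f'^2\right),\qquad f(1,h)=-\frac{h_-^2}{2\lambda(1)},\tag{1}$$

where $h_-=\max(-h,0)$, and set $\Phi(w)=-2f(0,-\sigma)$.

In the replica entropy of [5], rescale $x=\epsilon y$, $\lambda\to\epsilon\lambda$ and $f\to f/\epsilon$. The leading term as $\epsilon\to0$ is $[\int_0^1w-\alpha\Phi(w)]/2\epsilon$. The threshold $\alpha_J$ is the density beyond which this can be negative:

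$$r:=\frac1{\alpha_J}=\sup_w\frac{\Phi(w)}{\int_0^1w}.\tag{2}$$

We take (2) as the definition of the problem. The distribution $P(q,h)$ of [5] is the law of the diffusion $X_q$ in

$$dX=y\,f'(q,X)\,dq+dB,\quad X_0=-\sigma,\qquad F_q=f'(q,X_q),\qquad Y_q=X_q+\lambda(q)F_q,\tag{3}$$

where $B$ is a Brownian motion with filtration $\mathcal F_q$. The *gap* is $Y_1=(X_1)_+$ and the *force* is $F_1=(X_1)_-/\lambda(1)$.

Lemma 1 below extends $\Phi$, $Y$ and $F$ to all profiles by approximation, without changing the supremum (2). A profile that attains the supremum is called *optimal*.

### B. The scaling equations

For exponents $1<\kappa<2$ and $a$, put

$$k=1-\frac1\kappa,\qquad \nu=1-2k,\qquad \rho=1-\frac{2a}\kappa,\qquad \gamma=1-\rho,\qquad\theta=\frac\rho\nu-1 .$$

With $\beta(t)=t+2kM(t)$, the scaling equations of [5] read

$$M''+\beta M'=\nu M,\qquad M\to0\ \ (t\to+\infty),\qquad M+t\to0\ \ (t\to-\infty),\tag{4}$$

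$$p''-(\beta p)'=-\rho p,\quad p>0,\qquad p\sim c_+t^{-\gamma}\ \ (t\to+\infty),\qquad p\sim c_-|t|^{\theta}\ \ (t\to-\infty),\tag{5}$$

$$\int p\,M''^2\,dt=2k\int p\,M'^2(1+M')\,dt .\tag{6}$$

In the notation of [5], $M=-\mathcal M$ and $p=p_0$. (The last factor in (6) is printed there as $1+\mathcal M'$. The equation from which it is derived gives $1-\mathcal M'$, as in [6].) These equations contain neither $\sigma$ nor $\alpha$.

### C. The result

**Theorem.** *Let $\sigma<0$.*

**(i) FullRSB and isostaticity.** *An optimal profile exists. Every optimal profile has $\lambda(1)=0$, $\int_0^1w^2<\infty$ and $y(q)\to\infty$ as $q\to1$, so infinitely many levels of replica symmetry breaking accumulate at $q=1$. Moreover,*

$$\alpha_J\,\mathbb P(Y_1=0)=\alpha_J\,\mathbb P(F_1>0)=1 .$$

**(ii) The scaling solution.** *Eqs. (4)–(6) have exactly one solution $(\kappa_*,a,M,p)$, up to the normalization of $p$. It satisfies $4/3<\kappa_*<2$ and*

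$$a=1-\frac{\kappa_*}2,\qquad\gamma=\frac{2-\kappa_*}{\kappa_*},\qquad\theta=\frac{3\kappa_*-4}{2-\kappa_*},\qquad\gamma=\frac1{2+\theta}.\tag{7}$$

**(iii) Universality.** *Suppose that an optimal profile has $y(q)\sim y_J(1-q)^{-1/\kappa}$ for some $y_J,\kappa>0$. Then $\kappa=\kappa_*$ and, with the exponents (7),*

$$\mathbb P(0<Y_1\le x)=x^{1-\gamma+o(1)},\qquad \mathbb P(0<F_1\le x)=x^{1+\theta+o(1)}\qquad(x\to0).$$

Parts (i) and (ii) use no ansatz. The hypothesis of (iii) is the first line of the ansatz of [5], and we do not prove it. The remaining lines, which prescribe $f$ and $P$, are not assumed. By fullRSB we mean infinitely many levels; we do not claim that the support of $dy$ is an interval.

## III. Replica symmetry breaking and isostaticity

### A. Gaps and forces as martingales

For any profile, consider the problem of minimizing

$$Q_w(Y)=w(0)(Y_0+\sigma)^2+\int_0^1w(q)\,\mathbb E u_q^2\,dq$$

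over nonnegative martingales $Y_q=Y_0+\int_0^q(1-u)\,dB$. In the variables $(Y_0,u)$ this is a projection onto a closed convex set in a Hilbert space. So there is a unique minimizer, and every minimizing sequence converges to it. Given the minimizer, define

$$F_q=w(0)(Y_0+\sigma)-\int_0^qwu\,dB .$$

**Lemma 1.** *For step profiles, $\min Q_w=\Phi(w)$ and $Y,F$ are the processes (3). For any profile, $\Phi(w):=\min Q_w$ and $Y_q,F_q$ $(q<1)$ are limits of the same objects for step profiles $w_n\uparrow w$. In all cases $0\le u\le1$, $F\ge0$, the process $wu-\int_0^qw'u^2$ is a martingale on $[0,1)$, and*

$$Y_qF_q=\mathbb E\Big[\int_q^1w\,u(1-u)\,\Big|\,\mathcal F_q\Big].\tag{8}$$

*Proof.* Take first a step profile. We claim that $-w\le f''\le0$. This holds at $q=1$. On a step $[q,q']$ of height $y>0$, the function $e^{yf(q,\cdot)}$ is the convolution of $e^{yf(q',\cdot)}$ with a Gaussian of variance $q'-q$. Convolution preserves log-concavity, which gives the upper bound.

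The lower bound at $q'$ says that $e^{yf}$ is a Gaussian of variance $\lambda(q')/y$ times a log-convex function. The convolution is then a Gaussian of variance $\lambda(q)/y$ times an average of log-convex functions, which is log-convex. This gives the lower bound at $q$. If $y=0$, then $f''$ is simply averaged.

Let $Y,F$ be given by (3) and put $u=-\lambda f''(q,X)\in[0,1]$. Itô's formula gives

$$dF=-wu\,dB,\qquad dY=(1-u)\,dB,\qquad d(wu)=w'u^2\,dq-f'''\,dB .$$

Also $F_0=w(0)(Y_0+\sigma)$. Since $Y_1,F_1\ge0$ and $Y_1F_1=0$, both martingales are nonnegative and (8) holds. By convexity and the Itô isometry, any competitor $\tilde Y$ satisfies

$$Q_w(\tilde Y)-Q_w(Y)\ge2\,\mathbb EF_1(\tilde Y_1-Y_1)=2\,\mathbb EF_1\tilde Y_1\ge0 .$$

So $Y$ is the minimizer. Finally $df(q,X)=\frac12yF^2dq+F\,dB$, whence

$$\Phi(w)=\lambda(1)\mathbb EF_1^2+\int_0^1 y\,\mathbb EF^2\,dq=\lambda(0)F_0^2+\int_0^1\lambda\,d(\mathbb EF^2)=Q_w(Y).$$

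For a general profile, let $\lambda_n$ be $1/n$ plus the minimum of $n$ tangent lines to $\lambda$, chosen so that $w_n\uparrow w$. The minimizers $Y^n$ have $u^n\in[0,1]$. The values $Y^n_0$ are bounded, because the constant martingale $-\sigma$ gives $\Phi(w_n)\le\int w$. Therefore

$$Q_w(Y^n)=\Phi(w_n)+o(1)\le\min Q_w+o(1).$$

Thus $Y^n$ is a minimizing sequence, and $(Y_0^n,u^n)\to(Y_0,u)$. Since $w_n'\to w'$ a.e. and locally boundedly, all the assertions pass to the limit, for a continuous version of $u$. ∎

By the lemma, $u$ has drift $-yw\,u(1-u)\le0$. Hence $u$, $Y$ and $F$ have almost sure limits at $q=1$, and $Y_1F_1=0$ by (8). We write $g(q)=\mathbb Eu_q^2$.

### B. The variational inequality

**Lemma 2.** *An optimal profile exists. If $w$ is optimal, with minimizer $Y$, then every weight $\tilde w$ satisfies*

$$\tilde w(0)(Y_0+\sigma)^2+\int_0^1\tilde w\,(g-r)\,dq\le0,\qquad\text{with equality for }\tilde w=w.\tag{9}$$

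*Proof.* We have $0<r\le1$, since $\Phi(1)=\mathbb E(B_1-\sigma)_-^2>0$ and $\Phi(w)\le\int w$. Take a maximizing sequence with $\int w_n=1$. Then $w_n(0)\le1$, and the concave functions $\lambda_n/\lambda_n(0)$ lie between $1-q$ and $1$. Along a subsequence, $w_n\to w$ locally uniformly on $[0,1)$, where $\int w\le1$ and $w$ is a weight or zero.

Let $Y$ be the minimizer for $w$, or any positive constant if $w=0$. As a competitor for $w_n$, follow $Y+\epsilon$ up to time $1-\eta$, and continue as a Brownian motion absorbed at $0$. This gives

$$r\le Q_w(Y+\epsilon)+\mathbb P\big(\min\nolimits_{[0,\eta]}B\le-\epsilon\big).$$

Letting $\eta\to0$ and then $\epsilon\to0$, we get $r\le Q_w(Y)\le r\int w$. So $w$ is nonzero and optimal.

Weights form a convex cone, because $\lambda\tilde\lambda/(\lambda+\tilde\lambda)$ is concave and increasing in $(\lambda,\tilde\lambda)$. Let $w$ be optimal and let $Y^\epsilon$ be the minimizer for $w+\epsilon\tilde w$. Then

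$$Q_w(Y^\epsilon)+\epsilon\,Q_{\tilde w}(Y^\epsilon)\le r\!\int\! w+\epsilon r\!\int\!\tilde w,\qquad Q_w(Y^\epsilon)\ge r\!\int\! w .$$

Hence $Y^\epsilon\to Y$ and $Q_{\tilde w}(Y^\epsilon)\le r\int\tilde w$. Fatou's lemma gives (9). ∎

From now on $w$ is optimal. Put $A(q)=w(q)(\mathbb Eu_q-r)$, so that $A=w\,\mathbb Eu(1-u)+w(g-r)$. Lemma 1 and the equality in (9) give

$$A'=w'(g-r),\qquad \int_0^1A\,dq=Y_0F_0-(Y_0+\sigma)F_0=-\sigma F_0=:\mu>0 .\tag{10}$$

Here $F_0>0$, since otherwise $F\equiv0$ and $\Phi(w)=0$. The sign of $\mu$ is what distinguishes the non-convex regime.

### C. Contacts

**Lemma 3.** *If $\int_0^1w^2<\infty$, then $u_1=\mathbf 1_{\{Y_1=0\}}=\mathbf 1_{\{F_1>0\}}$ almost surely.*

*Proof.* Let $v_q^2=\int_q^1w^2$ and $\zeta_q=-v_q^{-1}\int_q^1w\,dB$. This is a standard Gaussian independent of $\mathcal F_q$. By the Itô isometry, $(F_1-F_q)/v_q-u_q\zeta_q\to0$ in $L^2$ as $q\to1$.

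On the event $E=\{F_1=0,\ u_1>0\}$ we have $F_1-F_q\le0$, so $\mathbb P(E,\ \zeta_q>1)\to0$. But $E$ is approximated by events in $\mathcal F_q$, so this limit equals $\mathbb P(E)\,\mathbb P(\zeta_0>1)$. Thus $F_1>0$ on $\{u_1>0\}$. The same argument, with $1-u$ for $u$ and $1$ for $w$, shows that $Y_1>0$ on $\{u_1<1\}$. Now use $Y_1F_1=0$. ∎

### D. Proof of part (i)

We use two trial weights in (9). The first is $\tilde w=1/(1-q+\epsilon)$. Its mass diverges at $q=1$ as $\epsilon\to0$, so

$$g(1)\le r .\tag{11}$$

The second is $\tilde w(q)=w(\ell q)$ with $\ell<1$. It agrees with $w$ at $0$, so

$$\int_0^1\frac{w(q)-w(\ell q)}{1-\ell}\,\big(g(q)-r\big)\,dq\ge0 .\tag{12}$$

The quotient is nonnegative, and as $\ell\to1$ it tends to $qw'(q)$ a.e. and locally boundedly on $[0,1)$.

**Infinitely many steps –** Suppose that $\lambda(1)>0$. The integral of the quotient tends to $w(1)-\int w=\int qw'$, so the quotient converges in $L^1$. By (10) and (12),

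$$0\le\int_0^1qA'\,dq=A(1)-\mu .$$

Hence $\mathbb Eu_1>r$. But $\mathbb Eu_1=g(1)$ by Lemma 3, which contradicts (11). So $\lambda(1)=0$. If $y$ were bounded, we would have $\lambda\le C(1-q)$ and $\int w=\infty$. Therefore $y\to\infty$.

**Isostaticity –** Now $\int qw'=\infty$. If $g(1)<r$, Fatou's lemma would send the left side of (12) to $-\infty$. So $g(1)=r>0$.

The continuous martingale $F$ converges, so its quadratic variation $\int w^2u^2$ is almost surely finite. As $u_1>0$ with positive probability, $\int w^2<\infty$. Lemma 3 gives $\mathbb P(Y_1=0)=\mathbb P(F_1>0)=g(1)=1/\alpha_J$. ∎

## IV. The scaling solution

This section is independent of Sec. III. Fix $0<k<1/2$. Write

$$N=M+t,\qquad\varphi=-M',\qquad s=N'=1-\varphi,\qquad U=\int_0^t\beta,\qquad\mathcal L=\partial_t^2+\beta\,\partial_t .$$

### A. The function $M$

Since $\beta=N-\nu M$, Eq. (4) can be written in three equivalent ways:

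$$\mathcal LM=\nu M,\qquad\mathcal LN=N,\qquad s'=N\varphi+\nu Ms .\tag{13}$$

**Shape –** By (13), neither $M$ nor $N$ has a negative minimum. Both are therefore nonnegative, and in fact positive, since a double zero would force them to vanish identically. So $e^UM'$ and $e^UN'$ are strictly increasing. The conditions $M(+\infty)=N(-\infty)=0$ then force $M'<0<N'$. Thus *every* solution has $0<\varphi<1$ and $s'>0$.

For $t\ge0$ we have $-\varphi'\ge t\varphi$, and for $t\le0$ we have $s'\ge\nu|t|s$. Hence

$$\varphi\le e^{-t^2/2}\quad(t\ge0),\qquad s\le e^{-\nu t^2/2}\quad(t\le0).\tag{14}$$

It follows that $\min(M,N)$ and $s'$ also have Gaussian tails.

**Uniqueness –** The difference $D$ of two solutions satisfies $D''+\beta_1D'=(\nu+2k\varphi_2)D$ and vanishes at $\pm\infty$. It has no positive maximum and no negative minimum, so $D=0$.

**Existence –** We use Nagumo's theorem [12]: a second-order equation with at most quadratic growth in the first derivative has a solution between ordered lower and upper solutions that bracket the Dirichlet data. On $[-L,L]$, with $M(-L)=L$ and $M(L)=0$, the constants $0$ and $L$ are such a pair.

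As above, $N\ge0$ and $M'\le0\le N'$, so (14) holds. Integrating it from the endpoints bounds $M$ for $t\ge0$ and $N$ for $t\le0$ by Gaussian tails, uniformly in $L$. A subsequential limit as $L\to\infty$ solves (4). The same compactness, with uniqueness, shows that $M$ and $M'$ depend continuously on $k$, uniformly in $t$.

### B. The function $p$

The substitution $p=e^{U/2}\psi$ turns (5) into

$$\mathcal H\psi=\rho\psi,\qquad \mathcal H=-\partial_t^2+\tfrac14\beta^2+\tfrac12\beta' .$$

Here $\nu<\beta'<1$. Up to errors with Gaussian decay, $\beta=ct$ and $\beta'=c$, with $c=1$ at $+\infty$ and $c=\nu$ at $-\infty$. A solution of (5) thus gives a positive $\psi\in L^2$, which must be the ground state of $\mathcal H$.

Conversely, the Liouville–Green theorem [13, Ch. 6] shows that, for a potential $c^2t^2/4+c/2$ plus an integrable term, the decaying solution is asymptotic to a multiple of $|t|^{\rho/c-1}e^{-ct^2/4}$. So the ground state gives $p\sim c_\pm|t|^{\rho/c-1}$, as (5) requires. Hence (5) is solvable exactly when $\rho$ is the lowest eigenvalue $\rho(k)$, and $p$ is then unique up to a factor.

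The quadratic form of $\mathcal H$ is $\int[(\psi'+\beta\psi/2)^2+\beta'\psi^2]$. This formula and the trial function $e^{-U/2}$ give

$$\nu<\rho(k)<1 .\tag{15}$$

The function $\rho(k)$ is continuous, because the potentials for nearby values of $k$ have ratio uniformly close to $1$.

We will also use $R=(\beta p-p')/(\rho p)$. Eq. (5) says that $(pR)'=p$. Integrating the asymptotics of $p$ gives $R\sim\beta/\rho$ at both ends. In particular, $p'$ grows at most polynomially.

### C. The scaling relation

Differentiating $\mathcal LN=N$ gives $\mathcal Ls=2k\varphi s=-\mathcal L\varphi$. Therefore

$$\mathcal L(\varphi s)=-2k\varphi s+2\,(2k\varphi^2s-s'^2).$$

As in [6], we integrate against $p$. By (5),

$$(2k-\rho)\int p\,\varphi s=2\int p\,(2k\varphi^2s-s'^2).$$

The integral on the left is positive by Sec. IV A. The right side vanishes exactly when (6) holds. So (6) is equivalent to

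$$\rho(k)=2k .\tag{16}$$

This is $a=1-\kappa/2$, and the rest of (7) follows by substitution.

### D. Existence and uniqueness of $\kappa$

**Lemma 4.** *The function $\rho(k)$ is nonincreasing.*

*Proof.* Let $k_1>k_2$, so that $\nu_1<\nu_2$. We compare the two problems at points where $\beta_1=\beta_2$.

**Comparison of the slopes –** We show that $\beta_1'\le\beta_2'$ at such points. The slope $\beta'=\nu+2ks$ increases from $\nu$ to $1$, and $\mathcal Ls=2k\varphi s$ reads

$$\beta'''+\beta\beta''=(1-\beta')(\beta'-\nu).$$

As in Crocco's transformation for boundary layers, take $x=\beta'$ as the variable. Let $b(x)$ and $h(x)>0$ be the values of $\beta$ and $\beta''$. Then $b'=x/h$ and $h'=(1-x)(x-\nu)/h-b$. On $(\nu_2,1)$, the differences $\Delta=b_2-b_1$ and $J=h_1-h_2$ satisfy

$$\Delta'=\frac{xJ}{h_1h_2},\qquad J'=\Delta+(1-x)\Big[\frac{x-\nu_1}{h_1}-\frac{x-\nu_2}{h_2}\Big].$$

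We must show that $\Delta\le0$. Since $\Delta\to-\infty$ as $x\to\nu_2$, there would otherwise be a point where $\Delta>0$ and $J>0$. Both would then stay positive, because $J'>0$ at a first zero of $J$. In particular, $\Delta$ would increase from there on.

As $x\to1$ we have $h_i\to0$ and $(1-x)/h_i=\varphi_i/s_i'\le1/t\to0$. So $J$ would be positive and eventually increasing, and yet tend to $0$. This is impossible.

**Comparison of the eigenvalues –** The function $R$ satisfies

$$R'=1-\beta R+\rho R^2,\qquad R\sim\beta/\rho\quad(t\to\pm\infty).$$

It has a single zero, because $R'=1$ at every zero. At a critical point, $R''=-\beta'R$. So every critical point with $R>0$ is a strict maximum, and every one with $R<0$ is a strict minimum. As $R\to\pm\infty$, there are none, and $R'>0$.

Suppose that $\rho_1>\rho_2$, and regard each $R_i$ as a function of $z=\beta_i$. Then

$$\frac{dR_1}{dz}=\frac{1-zR_1+\rho_1R_1^2}{\beta_1'}\ge\frac{1-zR_1+\rho_2R_1^2}{\beta_2'},$$

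since the first numerator is positive and $\beta_1'\le\beta_2'$. So $R_1$ is a supersolution of the first-order equation solved by $R_2$. From $R_i\sim z/\rho_i$ we get $R_1>R_2$ near $-\infty$, and hence $R_1\ge R_2$ everywhere. The same asymptotics give $R_1<R_2$ near $+\infty$, a contradiction. ∎

Thus $\rho(k)-2k$ is continuous and strictly decreasing. By (15) it is positive at $k=1/4$. It is negative near $k=1/2$, because there $\rho(k)\le\rho(1/4)<1$. So (16) has exactly one root $k_*$, and $1/4<k_*<1/2$. This proves part (ii). ∎

## V. The exponents of gaps and forces

We prove part (iii) by computing $\mathbb EY_qF_q$ in two ways. Write $\delta=1-q$.

### A. A sum rule

**Lemma 5.** *For every optimal profile, $\mathbb EY_qF_q=\mu\delta$ at all $q\in(0,1)$ in the support of $dy$.*

*Proof.* Let $G(q)=F_0^2+\int_0^qw^2(g-r)$, which is bounded by part (i). Apply (9) to the profile $\lambda+\epsilon(1-\max(q,v))$ and let $\epsilon\to0$. After an integration by parts, this gives $H(v):=\int_v^1G\ge0$.

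Give $dy$ an atom of mass $y(0)$ at $0$. The equality in (9) then reads

$$\int H\,dy=\int_0^1yG\,dq=\lambda(0)G(0)+\int_0^1\lambda G'\,dq=0 .$$

So $H$ attains its minimum $0$ on the support of $dy$, and $G=-H'=0$ at the points of the support in $(0,1)$.

By (10), $A'=yG'$, so $d(A-yG)=-G\,dy=0$ on $(0,1)$. Integrating over $q$ shows that the constant $A-yG$ equals $\mu$. Hence

$$w\,\mathbb Eu(1-u)=A-\lambda G'=\mu-(\lambda G)',$$

and (8) gives $\mathbb EY_qF_q=\mu\delta+\lambda(q)G(q)$. ∎

### B. Convergence to the scaling function

Assume now that $y\sim y_J\delta^{-1/\kappa}$. Since $y$ and $w^2$ are integrable and $\lambda(1)=0$, we have $1<\kappa<2$ and $\lambda\sim(y_J/k)\,\delta^k$. Let $M$, $p$ and $\rho=\rho(k)$ be given by Secs. IV A and IV B for this $k$. We do not assume (6).

Use the time $\tau=-\log\delta$ and the Brownian motion $dW=dB/\sqrt\delta$. Put

$$m=\lambda F/\sqrt\delta,\qquad n=Y/\sqrt\delta,\qquad Z=n-m,\qquad k_\tau=\delta y/\lambda\to k .$$

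Then

$$dm=(\tfrac12-k_\tau)\,m\,d\tau-u\,dW,\qquad dZ=(\tfrac12Z+k_\tau m)\,d\tau+dW .$$

By (8), $mn\le C$. So $D=m-M(Z)=\min(m,n)-\min(M,N)(Z)$ is bounded. By (4), its drift is

$$\big(\tfrac12-k_\tau s(Z)\big)D-(k_\tau-k)\,(sM)(Z).$$

The coefficient of $D$ exceeds $\nu/4$ for large $\tau$, and $sM$ is bounded. Multiply by the integrating factor, integrate from $\tau$ to $\infty$, and take conditional expectations. This gives

$$|m-M(Z)|=|n-N(Z)|\le C\sup_{\tau'\ge\tau}|k_{\tau'}-k|\longrightarrow0 .\tag{17}$$

So the drift of a function $\chi(Z)$ is $\frac12\mathcal L_\tau\chi$, where $\mathcal L_\tau=\mathcal L+e_\tau\partial_t$ and $|e_\tau|\le o(1)(1+|Z|)$ with a deterministic $o(1)$.

**Lemma 6.** *For all $c,\eta>0$ there is $L$ such that, for small $\delta$,*

$$\mathbb Ee^{-cZ^2}\le\delta^{\rho/2-\eta},\qquad\mathbb P(|Z|\le L)\ge\delta^{\rho/2+\eta}.$$

*Proof.* The function $\xi=pe^{-U}$ has Gaussian tails and satisfies $\mathcal L\xi=-\rho\xi$ and $\xi'=-\rho R\xi$. Choose $b\in(0,1)$ so small that $e^{-ct^2}=O(\xi^b)$. Since $|R|$ grows linearly, there are $C,c'>0$ with

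$$(\mathcal L+\rho)\,\xi^b=(1-b)(\rho-b\rho^2R^2)\,\xi^b\le C\xi-2c'(1+t^2)\,\xi^b .$$

Let $\chi_\pm=\xi\pm\epsilon\xi^b$, with $\epsilon$ so small that $C\epsilon\le c'$ and $\chi_-(0)>0$. For $\tau\ge\tau_0(\epsilon)$,

$$\pm(\mathcal L_\tau+\rho)\chi_\pm\le\epsilon\,(C\xi-c'\xi^b)\le C\epsilon\,\chi_\pm .$$

Thus $e^{(\rho-C\epsilon)\tau/2}\chi_+(Z)$ is a supermartingale. For small $\epsilon$ this gives the first bound.

Likewise $e^{(\rho+C\epsilon)\tau/2}\chi_-(Z)$ is a submartingale, and so is its positive part. That positive part has nonzero mean at $\tau_0$: the drift of $Z$ is $O(1+|Z|)$, so $Z_{\tau_0}$ has full support by Girsanov's theorem. Since $\chi_-$ is bounded and is negative outside a compact set, the second bound follows. ∎

### C. Proof of part (iii)

Given $\mathcal F_q$, the nonnegative variables $\hat Y=Y_1/\sqrt\delta$ and $\hat F=\lambda(q)F_1/\sqrt\delta$ have means $n$ and $m$, and their product is zero. The corresponding martingales have quadratic variations at most $1$ and $\lambda^2\delta^{-1}\int_q^1w^2\le C$. So both variables have uniform Gaussian tails about their means.

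Let $I$ be any of the three quantities

$$mn,\qquad\mathbb P(0<\hat Y\le K\mid\mathcal F_q),\qquad\mathbb P(0<\hat F\le K\mid\mathcal F_q).$$

**Upper bound –** We have $I\le C_Ke^{-cZ^2}$. For the two probabilities, each event forces $\max(\hat Y,\hat F)\le K$, while $\max(n,m)\ge|Z|$. For $mn$, suppose that $Z\ge0$, the other case being symmetric. Then $m\le C$, $n\le Z+C$, and by Cauchy–Schwarz

$$m=\mathbb E[\hat F;\,\hat Y=0\mid\mathcal F_q]\le C\,\mathbb P(\hat Y=0\mid\mathcal F_q)^{1/2}\le Ce^{-cZ^2}.$$

**Lower bound –** On $\{|Z|\le L\}$, Eq. (17) bounds $m$ and $n$ above and away from zero for small $\delta$. By Cauchy–Schwarz, each of $\hat Y,\hat F$ is then positive with conditional probability bounded below. By Markov's inequality, each exceeds $K$ with conditional probability $O(1/K)$. So $I\ge c_L>0$ on this event, once $K$ is large enough in terms of $L$.

Combine these bounds with Lemma 6, and note that $\sqrt\delta/\lambda$ is of order $\delta^{\nu/2}$. We obtain

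$$\mathbb E\,mn=\delta^{\rho/2+o(1)},\qquad\mathbb P(0<Y_1\le x)=x^{\rho+o(1)},\qquad\mathbb P(0<F_1\le x)=x^{\rho/\nu+o(1)} .$$

On the other hand, Lemma 5 gives $\mathbb E\,mn=\mu\lambda=\delta^{k+o(1)}$ on the support of $dy$, which accumulates at $1$. Therefore $\rho(k)=2k$, and $k=k_*$ by part (ii). Since $\rho=1-\gamma$ and $\rho/\nu=1+\theta$, the theorem is proved. ∎

## VI. Conclusions

The criticality of the non-convex jamming line comes from the sign of $\mu=-\sigma F_0$. It rules out every profile with finitely many steps (Sec. III). Through the sum rule it forces $\rho(k)=2k$ (Sec. V). This equation does not involve the margin and has a single root (Sec. IV). The digits of the root were not needed. They are $\kappa_*=1.41574\ldots$ [1], and the root enclosed in [7] between $0.2936533$ and $0.2936535$ is $k_*$ by uniqueness.

We have worked on the jamming line itself, and have not revisited the rest of the phase diagram of [5] or its laws for pressure and energy near the line. Two inputs of [5] remain inputs here: the replica formula (2) and, for part (iii) only, the existence of a power law for $y$. Ref. [7] avoids both at $\sigma=-1$, the second with computer assistance. It would be interesting to exclude oscillations of $k_\tau$ by hand, for all $\sigma<0$.
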